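# Season-by-season conditions for periodic GARCH processes: moment thresholds and counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each season of a periodic GARCH (P-GARCH) model defines an ordinary GARCH model. We study what the moments of these ordinary models imply for the periodic process when the period is unrestricted. The orders satisfy $p\ge q\ge1$, and the innovations are i.i.d. with a nonconstant square. For normal innovations, and for Student innovations with more than $2(p+q)$ degrees of freedom, a moment of order $2(p+q)$ in every season guarantees a finite fourth moment, and no lower order does. For arbitrary innovations, order $4(p+q-1)$ is enough. Fourth moments in every season guarantee a moment of order $2+2/(2p+2q-1)$, but none of order above $2+2/(p+q-1)$. If $p\ge2$, moments of a given order below two do not even guarantee a solution. Finally, a P-GARCH$(2,2)$ example shows that the absence of common roots in each season, as assumed by Aknouche and Bibi (2007), does not ensure that a consistent estimator exists.

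*Proposed running head*: Season-by-season conditions for the P-GARCH

## 1. Introduction

In the P-GARCH model of Bollerslev and Ghysels (1996), the coefficients of the conditional variance run through a cycle of $S$ seasons. Holding the coefficients of one season fixed for all time gives an ordinary GARCH model, which we call the *frozen model* of that season. It is tempting to assess a periodic model by inspecting its $S$ frozen models one at a time. For orders $(1,1)$ this is legitimate, because the stationarity and moment criteria are sums or products over the seasons.

For ordinary GARCH models, strict stationarity was characterized by Bougerol and Picard (1992), fourth moments by He and Teräsvirta (1999) and Giraitis and Surgailis (2002), and even moments by Ling and McAleer (2002). In the periodic case, Aknouche and Bibi (2007) proved that a periodically stationary solution exists exactly when a top Lyapunov exponent is negative. They showed that the solution then has a moment of some unspecified positive order, and based their study of the quasi-maximum likelihood estimator (QMLE) on this fact. Bibi and Aknouche (2007) characterized even moments by a spectral radius computed over the whole cycle. They also observed that a stationary P-GARCH may have explosive seasons. The opposite effect, in which stable regimes combine into an unstable model, is known for switching ARMA models (Francq and Zakoïan, 2001). We know of no earlier result on how many moments a P-GARCH of higher order can lose relative to its seasons.

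Our aim is to measure this loss, and so to find how far the small-moment theorem of Aknouche and Bibi can be improved using the moments of the individual seasons. The answer is governed by
$$R=p+q-1 .$$
We construct models in which the excess of the moment order over two is divided by almost $R$. We then prove two converse bounds, valid for every period. The first matches the construction exactly for the fourth moment, when the innovations are normal or Student with more than $2(p+q)$ degrees of freedom. The second starts from fourth moments in each season, holds for every innovation law, and has the divisor $2R+1$ in place of $R$. We also show that the season-by-season identifiability assumption of Aknouche and Bibi is insufficient.

Section 2 states the results on stationarity and moments, and Section 3 treats the QMLE. All proofs are in the appendix.

We write $\|\cdot\|_a$ for the $L^a$ norm, $a'=a/(a-1)$ for the conjugate exponent, and $|V|$ for the sum of the coordinates of a nonnegative vector $V$.

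## 2. Periodic stationarity and moments of the P-GARCH under season-by-season conditions

Consider the model
$$
y_t=\sqrt{h_t}\,\eta_t,\qquad
h_t=\omega_t+\sum_{i=1}^q\alpha_{t,i}y_{t-i}^2+\sum_{j=1}^p\beta_{t,j}h_{t-j},\qquad t\in\mathbb Z, \tag{2.1}
$$
where $\omega_t>0$, $\alpha_{t,i}\ge0$ and $\beta_{t,j}\ge0$ have period $S$ in $t$. Throughout, $(\eta_t)$ is i.i.d. with $E\eta_t=0$ and $E\eta_t^2=1$, the variable $\eta_t^2$ is not a.s. constant, and $p\ge q\ge1$. A model with $p<q$ can be regarded as one of orders $(q,q)$. We put
$$\xi_t=\eta_t^2,\qquad X_t=\xi_t-1,\qquad \sigma^2=EX_t^2=E\eta_t^4-1 .$$

By Theorem 2.1 of Aknouche and Bibi (2007), (2.1) has a nonanticipative strictly periodically stationary (s.p.s.) solution if and only if its top Lyapunov exponent $\gamma^S$ is negative, and this solution is unique. For $k>0$ we introduce the following condition.

**M($k$)**: the frozen model of every season, driven by the same innovation law, has a strictly stationary solution with $E|y_t|^k<\infty$.

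This condition includes $E|\eta_t|^k<\infty$. Our first result shows that, for $p\ge2$, it guarantees stationarity exactly when $k\ge2$.

**Theorem 2.1** *(i) Under* M(2)*, model (2.1) has an s.p.s. solution with finite variance.*

*(ii) Let $p\ge2$ and $0<k<2$. There is a model (2.1) of period $2$, with all coefficients positive, that satisfies* M($k$) *and has no s.p.s. solution.*

Above order two a solution exists, but most of the additional moments may be lost.

**Theorem 2.2** *Let $k>2$, $E|\eta_t|^{\max(k,4)}<\infty$ and $S\ge R$. For every*
$$l>2+\frac{k-2}{R} \tag{2.2}$$
*there is a model (2.1) of period $S$, with all coefficients positive, that satisfies* M($k$) *and whose s.p.s. solution has $E|y_t|^l=\infty$ for all $t$.*

In the construction, $q$ consecutive seasons all react to the same past shock. One of them also carries volatility over nearly $p$ lags, which allows it a reaction nearly $p$ times as large as the others. The cycle therefore concentrates on one shock what the frozen models would spread over about $(q-1)+p=R$ independent shocks.

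We next show that no arrangement of seasons is much worse. For the exact result we use two assumptions on the innovations.

**B1**: $E\xi_t^{R+1}<\infty$, and $E\xi_t^{i+1}\ge(1+i\sigma^2)E\xi_t^i$ for $i=0,\dots,R$.

**B2**: $q=1$ or $E\eta_t^4\le9/2$.

**Theorem 2.3** *Whatever the period, model (2.1) has an s.p.s. solution with $Ey_t^4<\infty$ for all $t$ in each of the following cases:*

*(i)* M($4R$) *holds;*

*(ii)* M($2(p+q)$)*,* **B1** *and* **B2** *hold.*

The normal law satisfies **B1** with equality, and it satisfies **B2**. For the standardized Student law with $\nu>2(p+q)$ degrees of freedom,
$$\frac{E\xi_t^{i+1}}{E\xi_t^{i}}=\frac{(2i+1)(\nu-2)}{\nu-2-2i}.$$
The right side is convex in $i\in[0,R]$ and equals $1+i\sigma^2$ at $i=0$ and $i=1$, which gives **B1**. If $q\ge2$, then $\nu>8$ and $E\eta_t^4=3+6/(\nu-4)<9/2$, which gives **B2**. For $l=4$, inequality (2.2) reads $k<2(p+q)$. We thus obtain an exact threshold.

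**Corollary 2.4** *Let $S\ge R$. Suppose that $\eta_t$ is normal, or Student with more than $2(p+q)$ degrees of freedom, or more generally satisfies* **B1** *and* **B2***. Then* M($k$) *guarantees an s.p.s. solution with finite fourth moments, for all P-GARCH$(p,q)$ models of period $S$, if and only if*
$$k\ge2(p+q).$$

The last result of this section starts from fourth moments in the seasons. It needs neither **B1** nor **B2**.

**Theorem 2.5** *Under* M(4)*, whatever the period, the s.p.s. solution of (2.1) satisfies*
$$E|y_t|^{\,2+2/(2R+1)}<\infty\quad\text{for all }t .$$

**Remarks**

1) For a Gaussian P-GARCH$(2,2)$ of period at least $3$, the threshold in Corollary 2.4 is $8$. If each season is only known to have a sixth moment, any given moment of order above $10/3$ may be infinite.

2) Two gaps remain. For laws with enough moments that fail **B1** or **B2**, we only place the threshold of Corollary 2.4 between $2R+2$ and $4R$. Likewise, Theorems 2.2 and 2.5 only place the best order guaranteed by M(4) between $2+2/(2R+1)$ and $2+2/R$.

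## 3. Season-by-season conditions for the quasi-maximum likelihood estimator

Let $\theta$ collect the coefficients of the $S$ seasons, let $\Theta$ be a compact parameter space, and let $\theta^0$ be the true value. The assumptions of Aknouche and Bibi (2007), in the arXiv version to which we refer, are as follows.

**A1**: $\gamma^S<0$ at $\theta^0$, and throughout $\Theta$ the product over one period of the companion matrices of $(\beta_{v,1},\dots,\beta_{v,p})$ has spectral radius below one.

**A2**: in every season $v$, the polynomials $\alpha_v^0(z)=\sum_i\alpha^0_{v,i}z^i$ and $\beta_v^0(z)=1-\sum_j\beta^0_{v,j}z^j$ are coprime, with $\alpha_v^0(1)\ne0$ and $\alpha^0_{v,q}+\beta^0_{v,p}\ne0$.

**A3**–**A5**: $\eta_t$ is nondegenerate, $\theta^0$ is interior to $\Theta$, and $E\eta_t^4<\infty$.

Their Theorem 3.1 asserts consistency of the QMLE under **A1**–**A3**. Their Theorem 3.2 asserts asymptotic normality under **A1**–**A5**, with covariance proportional to the inverse of
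$$J=\sum_{v=1}^SE\left(\frac1{h_v^2}\frac{\partial h_v(\theta^0)}{\partial\theta}\frac{\partial h_v(\theta^0)}{\partial\theta'}\right).$$
Here $h_t(\theta)$ is the conditional variance computed from the infinite past with parameter $\theta$.

By Theorem 2.1(ii), stationarity of every season does not imply the first part of **A1** when $p\ge2$. Assumption **A2** is already a season-by-season condition. For $S=1$ it is the standard identifiability condition (Francq and Zakoïan, 2004; Douc, Roueff and Sim, 2019). Periodic filters do not commute, however, and so they can have a common factor that no single season reveals.

**Theorem 3.1** *Let $S=p=q=2$ and $E\eta_t^4<\infty$. Put $a_1=1/10$, $a_0=a_2=1/5$ and $\Theta=([1/2,2]\times[0,1]^2\times[0,9/20]^2)^2$. For $c\in[1/10,1/5]$ define $\theta(c)$ by*
$$(\omega_v,\alpha_{v,1},\alpha_{v,2},\beta_{v,1},\beta_{v,2})=\left(1+c,\ a_v,\ c\,a_{v-1},\ \tfrac12-c,\ \tfrac c2\right),\qquad v=1,2. \tag{3.1}$$
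*Every $\theta(c)$ satisfies* **A1**–**A5***, and all of them generate the same process. Hence no estimator is consistent at two of these points. The matrix $J$ is singular at each of them.*

The two limit theorems quoted above therefore need a different identifiability assumption at general orders.

## 4. Appendix. Proofs

### 4.1 Appendix A. Preliminaries and proofs of Theorems 2.1, 2.2 and 3.1

#### 4.1.1 Preliminaries

Fix a date $t_0$ and call the date $t_0-n$ *site* $n$. Unless stated otherwise, coefficients and innovations are from now on indexed by sites. Set $\alpha_{n,j}=0$ for $j>q$ and
$$c_{n,j}=\alpha_{n,j}+\beta_{n,j},\qquad d_n=1-\sum_{j=1}^pc_{n,j},\qquad m_n=\sum_{j=1}^pj\,c_{n,j}.$$
In a frozen model we drop the index $n$ from the coefficients.

Define $G_n=0$ for $n<0$, $G_0=1$, and for $n\ge1$
$$G_n=\sum_jG_{n-j}(\beta_{n-j,j}+\alpha_{n-j,j}\xi_n),\qquad W_n=\sum_jG_{n-j}\alpha_{n-j,j}.$$
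Thus $G_n$ is the total weight of the paths from site $0$ to site $n$. Put $g_n=EG_n$ and $w_n=EW_n$. Iterating (2.1) shows that any nonnegative solution is at least
$$\sum_{n\ge0}\omega_nG_n \tag{A.1}$$
at date $t_0$. If this series is a.s. finite for every $t_0$, it defines the s.p.s. solution $h_{t_0}$.

Let $Z_n=\sum_{t,j:\ t\le n<t+j}G_tc_{t,j}$, a sum over the steps that cross the gap between $n$ and $n+1$. Then $Z_0=1-d_0$ and $Z_n-Z_{n-1}=W_nX_n-d_nG_n$, so that
$$Z_n+\sum_{t\le n}d_tG_t=1+\sum_{i=1}^nW_iX_i. \tag{A.2}$$

Two lemmas will give moments for the frozen models in our examples. For a frozen model, let $M(\xi)$ be the $p\times p$ matrix with first column $(\beta_j+\alpha_j\xi)_{j\le p}$, ones on the superdiagonal and zeros elsewhere.

**Lemma A.1** *Let $a>0$ and $E\xi^a<\infty$. Suppose that for some $N$*
$$\sup_{e\ge0,\ |e|=1}E|M(\xi_N)\cdots M(\xi_1)e|^a<1. \tag{A.3}$$
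*Then the frozen model has a stationary solution with $E|y_t|^{2a}<\infty$. The same holds for all sufficiently close nonnegative coefficients.*

**Proof** Use ordinary time, and let $e_1$ be the first basis vector. By (A.3), independence and homogeneity, the terms of
$$V_t=\omega\sum_{n\ge0}M(\xi_t)\cdots M(\xi_{t-n})e_1$$
have geometrically decaying $a$-th moments. Hence $E|V_t|^a<\infty$. Since $V_t=M(\xi_t)(V_{t-1}+\omega e_1)$, the process $h_t=\omega+V^{(1)}_{t-1}$ solves the frozen equation, where $V^{(1)}$ denotes the first coordinate. Finally, the left side of (A.3) is continuous in the coefficients, by dominated convergence and compactness. ∎

**Lemma A.2** *Let $a>1$, $E\xi^{\max(a,2)}<\infty$, $C>(a-1)\sigma^2/2$ and $1\le j\le q$. Let $\pi$ be a probability on $\{1,\dots,p\}$ with $\pi_1>0$ and mean $\bar m$. For all small $\varepsilon>0$, (A.3) holds for the coefficients*
$$\alpha_j=\varepsilon\bar m,\qquad \alpha_i=0\ \ (i\ne j),\qquad \beta_i=(1-\varepsilon\bar m-C\varepsilon^2\bar m)\pi_i .$$

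**Proof** Put $V_n=M(\xi_n)\cdots M(\xi_1)e$. The column sums of $M$ give
$$|V_n|-|V_{n-1}|=(\varepsilon\bar mX_n-C\varepsilon^2\bar m)V^{(1)}_{n-1}.$$
Let $f_n$ be the value of $V_n^{(1)}$ at $\varepsilon=0$. It is a mixture of $p$ delayed renewal sequences of the aperiodic law $\pi$. By the renewal theorem, $f_n\to1/\bar m$ uniformly in $e$.

Fix $N$ and put $D=|V_N|-1$, a polynomial of degree at most one in each $\xi_n$. As $\varepsilon\to0$, uniformly in $e$,
$$ED=-C\varepsilon^2\bar m\sum_{n=0}^{N-1}f_n+O(\varepsilon^3),\qquad \frac D\varepsilon\to\bar m\sum_{n=0}^{N-1}f_nX_{n+1}\ \text{ in }L^{\max(a,2)}.$$
For $z\ge-1$, the function $(1+z)^a-1-az$ is bounded by a multiple of $z^2+|z|^{\max(a,2)}$. It is equivalent to $a(a-1)z^2/2$ at zero. Uniform integrability therefore gives, uniformly in $e$,
$$E|V_N|^a=1+a\varepsilon^2\sum_{n=0}^{N-1}\left(\frac{(a-1)\sigma^2}2\bar m^2f_n^2-C\bar mf_n\right)+o(\varepsilon^2).$$
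The summand tends to $(a-1)\sigma^2/2-C<0$ as $n\to\infty$. Choose $N$ large and then $\varepsilon$ small. ∎

#### 4.1.2 Proof of Theorem 2.1

(i) A frozen model with finite variance satisfies $d\,Eh_t=\omega$, so $d>0$. Taking expectations in (A.2) gives $\sum_td_tg_t\le1$. Hence (A.1) has a finite mean.

(ii) Put $a=k/2<1$. By Jensen's inequality $E\xi^a<1$, so we can choose $A>1$ with $A^aE\xi^a<1$. Take $\omega_n=1$. At odd sites take $\alpha_1=A$, and at even sites take $\beta_1=\delta$ and $\beta_2=1-\delta-\delta^2$, where $\delta>0$ is small. All other coefficients are zero.

Both seasons satisfy (A.3). For the first, the left side is at most $p(A^aE\xi^a)^{N-p+1}$. For the second, $M$ is deterministic with spectral radius below one.

Every path of positive weight from site $0$ visits all the even sites along its way. So $G_{2N}$ is a product of $N$ independent copies of
$$G_2=1-\delta-\delta^2+\delta A\xi_2 .$$
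By dominated convergence, $\delta^{-1}E\log G_2\to A-1>0$ as $\delta\to0$. For small $\delta$ we therefore have $G_{2N}\to\infty$ a.s., and (A.1) diverges.

Now add a small positive number to every $\alpha_{n,i}$, $i\le q$, and every $\beta_{n,j}$, $j\le p$. This increases (A.1), and M($k$) holds by Lemma A.1. ∎

#### 4.1.3 Proof of Theorem 2.2

Put $a=k/2$ and $s=l/2$, so that $(s-1)R>a-1$. Choose $\pi$ on $\{1,\dots,p\}$ with $\pi_1>0$ and with mean $\bar m$ so close to $p$ that $T=q-1+\bar m$ satisfies $(s-1)T>a-1$. Then choose $C$ with
$$(a-1)\sigma^2/2<C<(s-1)T\sigma^2/2. \tag{A.4}$$
Take $\omega_n=1$ and define one period as follows.

- At site $n=0,\dots,q-2$, use the coefficients of Lemma A.2 with the point mass at $1$ and with $j=q-n$.
- At site $q-1$, use those of Lemma A.2 with the law $\pi$ and with $j=1$.
- At sites $q,\dots,S-1$, take $\beta_1=1-\varepsilon^3$ and no other lag coefficient.

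For small $\varepsilon$, every season satisfies (A.3).

All the $\alpha$-steps of this period end at site $q$. No step jumps over site $S$, because $q-1+p\le S$. Thus $G_S$ is affine in $\xi_q$, and $G_{NS}$ is a product of $N$ independent copies of $G_S$. Since $g_n=1+O(\varepsilon)$ for $0\le n<q$, we have
$$\frac{G_S-1}\varepsilon\to TX_q\ \text{ a.s.},\qquad EG_S=1-\sum_{n<S}d_ng_n=1-CT\varepsilon^2+O(\varepsilon^3).$$
Apply Fatou's lemma to the nonnegative variables $\varepsilon^{-2}(G_S^s-1-s(G_S-1))$. By (A.4),
$$\liminf_{\varepsilon\to0}\frac{EG_S^s-1}{\varepsilon^2}\ge sT\left(\frac{(s-1)T\sigma^2}2-C\right)>0 .$$
Fix a small $\varepsilon$. The $s$-th moment of (A.1) is at least $(EG_S^s)^N$ for every $N$, so it is infinite.

Make all coefficients positive as in the preceding proof. Then M($k$) holds, an s.p.s. solution exists by Theorem 2.1(i), and $Eh_{t_0}^s=\infty$. The inequality $h_t\ge\beta_{t,1}h_{t-1}$, in ordinary time, extends this to every season. ∎

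#### 4.1.4 Proof of Theorem 3.1

Use ordinary time and extend $a_t$ periodically. The equation
$$h_t=1+a_ty_{t-1}^2+\tfrac12h_{t-1}$$
has an s.p.s. solution by (A.2), since $a_t+1/2<1$. Adding $c$ times the same equation at time $t-1$ gives the equation with coefficients (3.1). So this one process is the unique s.p.s. solution for every $\theta(c)$, and $\gamma^S<0$ at each of them.

On $\Theta$ we have $\beta_{v,1}+\beta_{v,2}\le9/10$. The product of the two companion matrices therefore has row sums at most $9/10$, which completes **A1**. Assumptions **A3**–**A5** are immediate. For **A2**, note that
$$\alpha_v^0(z)=z(a_v+c\,a_{v-1}z),\qquad \beta_v^0(z)=(1+cz)(1-z/2).$$
The roots of the first polynomial are $0$ and either $-1/(2c)$ or $-2/c$. Those of the second are $-1/c$ and $2$. So there is no common root, and all coefficients in (3.1) are positive.

The law of the data does not depend on $c$, so no estimator can converge to $\theta(c)$ for two values of $c$. Finally, $h_t(\theta(c))$ does not depend on $c$ either, so the nonzero vector $d\theta(c)/dc$ lies in the kernel of $J$. ∎

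### 4.2 Appendix B. Proofs of Theorems 2.3 and 2.5

Under the hypotheses of either theorem, $\sigma^2<\infty$, every $d_n$ is positive, and the s.p.s. solution has a finite variance by Theorem 2.1(i).

#### 4.2.1 Proof of Theorem 2.3

The proof uses four lemmas. Lemma B.1 reduces the fourth moment to a deterministic inequality. Lemma B.2 turns the moment assumption on a season into linear constraints on its coefficients. Lemmas B.3 and B.4 select the constraints to be used at each site.

The first lemma is the periodic form of the criterion of Giraitis and Surgailis (2002).

**Lemma B.1** *If $\sigma^2\sum_nw_n^2<1$ for every $t_0$, then $Eh_t^2<\infty$ for all $t$. For a frozen model the converse also holds.*

**Proof** Let $H_n$ solve the recursion at sites $n\le N$, with $H_n=0$ for $n>N$. Then
$$H_n=\omega_n+\sum_jc_{n,j}H_{n+j}+\sum_j\alpha_{n,j}X_{n+j}H_{n+j}.$$
Iterating the first sum gives $H_0=EH_0+\sum_nw_nX_nH_n$. The terms are orthogonal, because $H_n$ depends only on the $\xi_i$ with $i>n$. Hence
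$$EH_0^2=(EH_0)^2+\sigma^2\sum_nw_n^2\,EH_n^2 .$$
The same identity holds from every starting site. Under the hypothesis, it bounds $\max_{0\le n\le N}EH_n^2$ uniformly in $N$, and monotone convergence proves the first claim. In a frozen model, the limiting identity $Eh^2=(Eh)^2+\sigma^2Eh^2\sum_nw_n^2$ proves the converse. ∎

For $a>1$, call a pair $(x,u)$ of nonnegative numbers *$a$-admissible* if
$$b_0x+b_1u\le\|b_0+b_1\xi\|_a\qquad\text{for all }b_0,b_1\ge0 .$$
Decreasing either coordinate preserves admissibility. By Hölder's inequality, $(EL,E(L\xi))$ is admissible whenever $L=L(\xi)\ge0$ and $\|L\|_{a'}\le1$.

**Lemma B.2** *Let $a>1$ and assume* M($2a$)*. There is $\kappa<1$ such that, for every site $n$ and every $a$-admissible pair $(x,u)$,*
$$\sum_{j=1}^px^{j-1}(\beta_{n,j}x+\alpha_{n,j}u)\le\kappa. \tag{B.1}$$

**Proof** The pairs $(EL,E(L\xi))$ above form a convex set $\mathcal K$, which is compact by weak compactness in $L^{a'}$. For $b_0,b_1\ge0$, the maximum of $b_0x+b_1u$ over $\mathcal K$ is $\|b_0+b_1\xi\|_a$. By separation, every admissible pair is dominated coordinatewise by a point of $\mathcal K$. There are finitely many seasons, so it suffices to show that the sum in (B.1) is below one at each point of $\mathcal K$.

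Fix such a point and a season. Let $f_j$ be the $j$-th term of the sum, and work in the frozen model. Put $r_n=E\big(G_n\prod_{i=1}^nL(\xi_i)\big)$. Independence gives $r_0=1$ and $r_n=\sum_jf_jr_{n-j}$. Also $r_n\le\|G_n\|_a\to0$, because $\sum_nEG_n^a\le E(h/\omega)^a<\infty$.

If $\sum_jf_j\ge1$, then $(r_n)$ dominates the renewal sequence of a probability on $\{1,\dots,p\}$. Any $p$ consecutive terms of such a sequence sum to at least one, a contradiction. ∎

**Lemma B.3** *Under* **B1***, the pair $\big(\sqrt{1-z},\ \sqrt{1-z}+\sigma\sqrt{Rz}\big)$ is $(R+1)$-admissible for every $z\in[0,1]$.*

**Proof** By **B1**, $E(Xf(\xi))\ge\sigma^2E(\xi f'(\xi))$ for every polynomial $f$ of degree at most $R$ with nonnegative coefficients. This is a one-sided form of the Stein identity for gamma laws.

Let $0\le b\le1$, $K=1-b+b\xi$ and $\mu_i=EK^i$. Since $EK=1$, we have $\mu_{i-1}\le\mu_i$. For $1\le i\le R$ it follows that
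$$\mu_{i+1}=\mu_i+bE(XK^i)\ge\mu_i+i\sigma^2b\big(\mu_i-(1-b)\mu_{i-1}\big)\ge(1+i\sigma^2b^2)\mu_i .$$
Therefore
$$\mu_{R+1}^2\ge\prod_{i=0}^R(1+i\sigma^2b^2)\big(1+(R-i)\sigma^2b^2\big)\ge(1+R\sigma^2b^2)^{R+1}.$$
By the Cauchy–Schwarz inequality,
$$\sqrt{1-z}+b\sigma\sqrt{Rz}\le(1+R\sigma^2b^2)^{1/2}\le\|K\|_{R+1}.$$
This is admissibility for $b_0+b_1=1$, and homogeneity gives the rest. ∎

**Lemma B.4** *Suppose that $a=2R$, or that $a=R+1$ and* **B1**–**B2** *hold. Let $0\le z\le1/p$ and $x=\sqrt{1-z}$. There is $u$ such that $(x,u)$ is $a$-admissible and*
$$\sqrt{1-jz-(p-1)z'}+\sigma\sqrt{Rz'}\le x^{j-1}u \tag{B.2}$$
*whenever $1\le j\le q$, $0\le z'\le z$ and $jz+(p-1)z'\le1$.*

**Proof** Write the left side of (B.2) as $s+\sigma\tau$. Bernoulli's inequality gives $s\le x^j$.

*First case: $a=R+1$.* Take $u=x+\sigma\sqrt{Rz}$, as Lemma B.3 permits. Then (B.2) is clear for $j=1$. Let $j\ge2$, so that $\sigma^2\le7/2$ by **B2**.

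For fixed $z'$, the derivative of $x^j-s$ in $z$ is $\frac j2(s^{-1}-x^{j-2})\ge0$. Also $z(1-z)^{j-1}$ increases on $[0,1/j]$. It therefore suffices to treat $z=z'>0$, in which case (B.2) reads
$$\sigma\tau(1-x^{j-1})\le x^j-s .$$
Put $\delta=1-x$. Since $1-x^i\le i\delta$, it is enough to prove
$$(j-1)\sigma\tau\le\frac{1-s}\delta-j. \tag{B.3}$$

Let $N=j+p-1$ and $\rho=(p-1)/(j-1)\ge1$. We have $1-s^2=N\delta(2-\delta)$ and $1+s\le2-\delta$, so $N\delta\le1-s$. Hence
$$\frac{1-s}\delta-j=\frac{2N-N\delta}{1+s}-j\ge(j-1)\frac{2\rho+1-s}{1+s}\ge(j-1)\sqrt\rho\ \frac{3-s}{1+s}.$$
The last step uses $2\rho+1-s\ge(3-s)(1+\rho)/2$. On the other hand,
$$\tau^2=\frac RN(1-s^2)\le\frac{2p-1}{2j-1}(1-s^2)\le\rho(1-s^2).$$
Thus (B.3) follows from $\sigma^2(1+s)^3(1-s)\le(3-s)^2$. As $\sigma^2\le7/2$, it remains to check that
$$f(s)=2(3-s)^2-7(1+s)^3(1-s)=7s^4+14s^3+2s^2-26s+11$$
is nonnegative on $[0,1]$. There $f''\ge4$, while $f(5/8)=71/4096$ and $f'(5/8)=-33/128$. So $f\ge71/4096-(33/128)^2/8>0$.

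*Second case: $a=2R$.* If $R=1$, then **B1**–**B2** hold automatically and the first case applies. Let $R\ge2$, so that $p\ge2$ and $x>0$.

For $0\le\lambda\le1$, interpolation between $L^1$ and $L^2$ gives $\|1+\lambda X\|_{a'}\le(1+\lambda^2\sigma^2)^{1/a}$. Hence the pair
$$(1+\lambda^2\sigma^2)^{-1/a}\,(1,\ 1+\lambda\sigma^2) \tag{B.4}$$
is admissible. Define $\lambda_0\ge0$ by $1+\lambda_0^2\sigma^2=x^{-2R}$.

If $\lambda_0\le1$, take $u=x(1+\lambda_0\sigma^2)$, which is admissible by (B.4). The arithmetic–geometric mean inequality and $2j\le R+1$ give
$$\lambda_0^2\sigma^2=z\sum_{i=1}^Rx^{-2i}\ge Rz\,x^{-(R+1)}\ge\tau^2x^{-2j}.$$
Together with $s\le x^j$, this proves (B.2).

If $\lambda_0>1$, then $x<(1+\sigma^2)^{-1/a}$. By (B.4) with $\lambda=1$, we may take $u=(1+\sigma^2)^{1-1/a}$. Now $s^2+(p/R)\tau^2\le1-(j-1)z\le x^{2j-2}$. The Cauchy–Schwarz and Bernoulli inequalities, with $p\le R\le2p-1$, give
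$$x^{1-j}(s+\sigma\tau)\le(1+\sigma^2R/p)^{1/2}\le(1+\sigma^2)^{R/(2p)}\le u .\qquad∎$$

**Proof of Theorem 2.3** Take $a=2R$ in case (i) and $a=R+1$ in case (ii), and let $\kappa$ be given by Lemma B.2. Let $(\psi_n)_{n\ge1}$ be any nonnegative sequence with finite support. For each site $t\ge0$ define
$$P_t=\sum_{i\ge1}\min\left(1,\frac{i+p-1}R\right)\psi_{t+i}^2 .$$
We claim that
$$\sum_jc_{t,j}\sqrt{P_{t+j}}+\sigma\sum_j\alpha_{t,j}\psi_{t+j}\le\kappa\sqrt{P_t}. \tag{B.5}$$

This is trivial if $P_t=0$. Otherwise put $z_i=\psi_{t+i}^2/(RP_t)$ for $i\le q$, put $z_i=0$ for $i>q$, and let $z=\sum_iz_i$. Every weight in $P_t$ is at least $p/R$, so $z\le1/p$.

Fix $j\le p$ and compare $P_t$ with $P_{t+j}$. No weight increases. For $i\le q$, the weight of $\psi_{t+i}^2$ drops by $j/R$ if $i>j$, by $(j+p-1)/R$ if $i=j$, and by at least $p/R\ge j/R$ if $i<j$. Therefore
$$0\le P_{t+j}/P_t\le1-jz-(p-1)z_j .$$
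With the pair $(x,u)$ of Lemma B.4, it follows that
$$\sqrt{P_{t+j}}\le x^j\sqrt{P_t}\quad(j\le p),\qquad \sqrt{P_{t+j}}+\sigma\psi_{t+j}\le x^{j-1}u\sqrt{P_t}\quad(j\le q).$$
Multiply these by $\beta_{t,j}$ and $\alpha_{t,j}$ respectively, sum over $j$, and apply (B.1). This proves (B.5).

Now multiply (B.5) by $g_t$ and sum over $t\ge0$. Only finitely many terms are nonzero, and we get
$$\sum_{n\ge1}g_n\sqrt{P_n}+\sigma\sum_{n\ge1}w_n\psi_n\le\kappa\sum_{t\ge0}g_t\sqrt{P_t}.$$
Hence $\sigma\sum_nw_n\psi_n\le\kappa\sqrt{P_0}\le\kappa(\sum_n\psi_n^2)^{1/2}$. Since $\psi$ is arbitrary, $\sigma^2\sum_nw_n^2\le\kappa^2<1$ for every $t_0$. Lemma B.1 completes the proof. ∎

#### 4.2.2 Proof of Theorem 2.5

We first derive an inequality for each season. We then apply Burkholder's method of special functions (see Osękowski, 2012) to the martingale in (A.2).

**Lemma B.5** *A frozen model with a finite fourth moment satisfies $\sigma^2\sum_j\alpha_j^2<d(2m+d)$.*

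**Proof** The sequence $(w_n)$ is the convolution of the nonnegative sequences $(\alpha_j)$ and $(g_n)$. By Lemma B.1,
$$\sigma^2\sum_j\alpha_j^2\sum_ng_n^2\le\sigma^2\sum_nw_n^2<1 .$$
For $0\le x<1$ we have $\sum_ng_nx^n=(1-\sum_jc_jx^j)^{-1}\ge(d+m(1-x))^{-1}$. The Cauchy–Schwarz inequality then gives
$$\sum_ng_n^2\ge\frac{1-x^2}{(d+m(1-x))^2}.$$
At $x=m/(m+d)$ the right side equals $1/(d(2m+d))$. ∎

**Proof of Theorem 2.5** Put $\ell_t=2m_t+d_t$. By Lemma B.5 there is $\kappa<1$ such that $\sigma^2\sum_j\alpha_{t,j}^2\le\kappa d_t\ell_t$ at every site. For $n\ge1$ define
$$T_n=\sum_{t=n-q}^{n-1}\ell_tG_t,\qquad \Delta_n=\sigma^2\sum_{t=n-q}^{n-1}\frac{G_t\,\alpha_{t,n-t}^2}{\ell_t}.$$
These variables and $W_n$ are measurable with respect to $\mathcal F_{n-1}$, the $\sigma$-field generated by $\xi_1,\dots,\xi_{n-1}$. The Cauchy–Schwarz inequality and the choice of $\kappa$ give
$$\sigma^2W_n^2\le T_n\Delta_n,\qquad \sum_{i=1}^n\Delta_i\le\kappa\sum_{t<n}d_tG_t. \tag{B.6}$$
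Let $Q_n=1+\sum_{i=1}^n(W_iX_i-\Delta_i)$ and $Q_n^*=\max_{0\le i\le n}Q_i\ge1$. By (A.2) and (B.6),
$$Q_n\ge Z_n+d_nG_n+(1-\kappa)\sum_{t<n}d_tG_t,\qquad Q_{n-1}-\Delta_n\ge0. \tag{B.7}$$

We next bound $T_n$. A step of length $j$ from a site $t\in[n-q,n-1]$ crosses the $j$ gaps $(i,i+1)$ with $t\le i<t+j$. Each gap with $i\le n-1$ is counted in $Z_i$. At most $p-1$ gaps have $i\ge n$, and if there are any, the step is counted in $Z_{n-1}$. Hence
$$\sum_{t=n-q}^{n-1}m_tG_t\le\sum_{i=n-q}^{n-1}Z_i+(p-1)Z_{n-1}.$$
With (B.7) this gives $T_n\le2RQ^*_{n-1}$, and therefore
$$\sigma^2W_n^2\le2R\,Q^*_{n-1}\Delta_n. \tag{B.8}$$

Put $s=1+1/(2R+1)$ and, for $x\ge0$ and $u>0$,
$$F(x,u)=u^{s-1}x+\frac1{2R}u^{s-2}x^2 .$$
Concavity gives $\rho^{s-1}\le1+(s-1)(\rho-1)=(2R+\rho)/(2R+1)$. Taking $\rho=x/u$ shows that $F(x,x)\le F(x,u)$ for $x\ge u$. Consequently $F(Q_n,Q_n^*)\le F(Q_n,Q_{n-1}^*)$. Writing $u=Q_{n-1}^*$ and using (B.7) and (B.8), we obtain
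$$
\begin{aligned}
E\big(F(Q_n,Q_n^*)\mid\mathcal F_{n-1}\big)&\le F(Q_{n-1}-\Delta_n,u)+\frac1{2R}u^{s-2}\sigma^2W_n^2\\
&\le F(Q_{n-1},u)-u^{s-1}\Delta_n+u^{s-1}\Delta_n=F(Q_{n-1},Q^*_{n-1}).
\end{aligned}
$$
Thus $EQ_n^s\le EF(Q_n,Q_n^*)\le1+1/(2R)$ for all $n$. By (B.7) and monotone convergence, $E(\sum_td_tG_t)^s<\infty$. Since $\min_td_t>0$, (A.1) gives $Eh_{t_0}^s<\infty$ for every $t_0$. As $s<2$, we conclude that $E|y_{t_0}|^{2s}=E\xi^s\,Eh_{t_0}^s<\infty$. ∎
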